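\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.~}}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{\LARGE \bf Type-I Turing Instability with a Single Diffuser Must Travel:
A Sharp Lower Bound on the Group Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reaction-diffusion system with one diffusible molecule can have a Type-I Turing instability, in which a finite wavenumber grows fastest. We prove three limits on this mechanism in the whole space, for any number of species and any spatial dimension.
(i) In the linearized system, a compactly supported perturbation never grows at the dominant rate at a fixed position. If the local reactions are stable both with and without the diffuser, it decays exponentially there.
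(ii) Under this stability assumption, every dominant mode has group speed greater than $C_*\gamma/W$, where $\gamma$ is the dominant growth rate, $W$ is the total width of the unstable wavenumber bands and $C_*=1.731\ldots$ is explicit. A construction shows that no larger constant is valid for all numbers of species.
(iii) Under the same assumption, a smooth compactly supported perturbation of size $\varepsilon$ that excites a dominant mode of the nonlinear system first reaches a fixed small amplitude at distance at least $(C_*/W)\log(1/\varepsilon)$ from its source, when $\varepsilon$ is small. This constant is also optimal.
The results are illustrated on an extended Gray-Scott model.
\end{abstract}

\section{Introduction}
Turing \cite{Turing} showed that diffusion can destabilize a stable chemical equilibrium and select a spatial wavelength. In engineered cell populations, often only one signaling molecule moves between cells \cite{Hsia}. Such systems behave differently from the classical ones. For example, autocatalysis among the non-diffusers destabilizes arbitrarily short wavelengths, as well as regular stationary patterns \cite{MKS}.

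\smallskip
Miyazako, Hori and Hara \cite{MHH} used the root locus of the local reaction dynamics to separate two cases. In Type-I instability a finite wavenumber dominates, and in Type-II instability the dominant wavenumber is infinite. They showed that Type-I instability needs three species, gave conditions for it in that case, and stated that its dominant poles are never real. The theory was developed further in \cite{Hori}. Conditions for oscillatory, or wave, instabilities with more general diffusion matrices are given in \cite{ASY,HNM,VC}, and their normal forms in \cite{VC2}.

\smallskip
These conditions concern modes that fill the whole domain. A localized perturbation may instead grow where it was applied, which is called absolute instability, or grow only while moving away, which is called convective instability \cite{Briggs,HS}. A wave instability with nonzero group speed is convective near its onset, but in general it may become absolute farther from onset \cite{CH}. Oscillation alone also puts no lower bound on the group speed. Since the non-diffusers may form an arbitrarily large circuit, one may ask whether a suitable circuit lets a Type-I pattern grow in place, as a classical Turing pattern does, or at least drift as slowly as we wish for a given growth rate and bandwidth.

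\smallskip
We show that the answer to both questions is negative. Our contributions, all for the whole space, are the following.
\begin{itemize}
\item[(i)] The linear growth rate at a fixed position is bounded by the end points of the root locus, however far the locus enters the right half-plane between them. A Type-I instability with stable non-diffuser dynamics is therefore always convective.
\item[(ii)] For such an instability, the dominant growth rate $\gamma$, the total unstable bandwidth $W$ and each dominant group speed $v$ satisfy
\begin{align}
\frac{vW}{\gamma}>C_*:=\min_{r>0}\frac{\cosh^2 r}{r\sinh r}=1.731\ldots
\label{main}
\end{align}
We construct systems for which the left-hand side is arbitrarily close to $C_*$.
\item[(iii)] In the corresponding nonlinear system, a small smooth localized perturbation that excites a dominant mode must travel the distance given by (\ref{main}) before it reaches a fixed amplitude.
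\end{itemize}
The first result strengthens the oscillation property of \cite{MHH} to a transport property, and the second quantifies the transport exactly. We know of no earlier lower bound on the group speed for these systems.

\smallskip
The tools have separate origins. The proof of (i) is a contour deformation of the kind behind the pinched double root criterion \cite{Briggs,HS}. The proof of (ii) uses the hyperbolic metric of a slit plane, an idea familiar from gain margin optimization \cite{KT}, and a polarization inequality due to Solynin \cite{Solynin}. The proof of (iii) adapts the bootstrap used for Turing instability on bounded domains by Guo and Hwang \cite{GH}.

\smallskip
Sections 2 and 3 give the model and the definitions. Section 4 treats local growth. Section 5 contains the bound (\ref{main}), its sharpness and its nonlinear consequence. Section 6 returns to the example of \cite{MHH}, and Section 7 concludes. The longer proofs are in the appendices.

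\smallskip
We write $j=\sqrt{-1}$, $\mathbb{C}_+=\{\RE s>0\}$ and $\mathbb{C}_{0+}=\{\RE s\ge0\}$. The supremum norm is $\|\cdot\|$, the Fourier transform of $\varphi$ is $\hat\varphi$, and $C$ denotes a constant that may change from line to line.

\section{Control Theoretic Formulation on the Whole Space}
This section recalls the formulation of \cite{MHH}, with the interval replaced by $\mathbb{R}^m$.

\subsection{The model}
Let ${\bm x}(\xi,t)\in\mathbb{R}^n$, $n\ge2$, be the concentrations at $\xi\in\mathbb{R}^m$, $m\ge 1$. They obey
\begin{align}
\frac{\partial{\bm x}}{\partial t}=f({\bm x})+D\nabla^2{\bm x},\qquad D=\mathrm{diag}(0,\dots,0,\mu),\quad\mu>0,
\label{nonlinear}
\end{align}
where $f$ is of class $C^2$. Let $f(\bar{\bm x})=0$, and partition the Jacobian at $\bar{\bm x}$ as
\[
A=\begin{bmatrix}\tilde A&{\bm b}\\ {\bm c}&a_{nn}\end{bmatrix},
\]
so that $\tilde A\in\mathbb{R}^{(n-1)\times(n-1)}$ describes the non-diffusers. The operator $\mathcal{L}=A+D\nabla^2$ is a bounded perturbation of $D\nabla^2$. It therefore generates an analytic semigroup $S(t)$ of angle $\pi/2$ on the continuous functions that vanish at infinity.

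\subsection{Subsystems and the root locus}
A mode of wavenumber $q\ge0$ evolves by the subsystem $\Sigma(q)$ with matrix $A-q^2D$. Put
\[
d(s)=\det(sI-A),\qquad\tilde d(s)=\det(sI-\tilde A).
\]
The poles of $\Sigma(q)$ are the roots of $d(s)+\mu q^2\tilde d(s)$, so they lie on the root locus of $h=\tilde d/d$. They start at $\mathrm{spec}(A)$. As $q\to\infty$, one tends to $-\infty$ and the others tend to $\mathrm{spec}(\tilde A)$.

\smallskip
Let $\alpha$, $\beta$ and $\Gamma(q)$ be the largest real parts of the eigenvalues of $A$, $\tilde A$ and $A-q^2D$. Define
\[
\gamma=\sup_{q\ge0}\Gamma(q),\qquad a_0=\max\{\alpha,\beta\}.
\]
The function $\Gamma$ is continuous, with $\Gamma(0)=\alpha$ and $\Gamma(\infty)=\beta$. Hence $\gamma\ge a_0$. We work mainly with
\begin{align}
g(s)=\frac{1}{\mu h(s)}=\frac{s-a_{nn}-{\bm c}(sI-\tilde A)^{-1}{\bm b}}{\mu}.
\label{g}
\end{align}
In the half-plane $\RE s>a_0$, this function has neither zeros nor poles, and
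\begin{align}
s\text{ is a pole of }\Sigma(q)\iff g(s)=-q^2.
\label{locus}
\end{align}
Thus $\log g$ has a holomorphic branch there that is real on the real axis. We set
\[
\kappa(s)=\exp\left(\tfrac12\log g(s)\right),\qquad\arg\kappa(s)=\tfrac12\IM\log g(s).
\]
By (\ref{locus}), $|\arg\kappa|<\pi/2$ for $\RE s>\gamma$. The results below rest on the fact that $\kappa$ continues holomorphically across the root locus, up to the line $\RE s=a_0$.

\section{Definitions of Group Speed and Local Growth}
We first fix the class of instabilities and then define the quantities to be bounded.

\head{Definition 1}
{\it The system is Type-I Turing unstable if $\alpha<0$ and $\gamma>\max\{0,\beta\}$. A pole $\sigma$ of $\Sigma(q)$ with $\RE\sigma=\gamma$ is then called dominant, and so is the pair $(q,\sigma)$.}

\medskip
This is the strict form of the notion in \cite{MHH}, as used in \cite[Definition 1]{Hori}. It leaves out the borderline cases $\gamma=0$ and $\gamma=\beta$.

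\head{Lemma 1}
{\it A Type-I Turing unstable system has a finite, nonempty set of dominant pairs $(q,\sigma)$. For each of them, $q>0$, the pole $\sigma$ is simple, and there is $v>0$ such that $d\sigma/dq=\pm jv$ and $\kappa'(\sigma)=1/v$.}

\head{Proof}
Since $\gamma>a_0$, the supremum of $\Gamma$ is attained, and only at positive $q$. The rational function $\omega\mapsto\IM g(\gamma+j\omega)$ is not identically zero, because $g(s)\sim s/\mu$ at infinity. So (\ref{locus}) gives finiteness.

Suppose $g'(\sigma)=0$. Then $g$ is real along at least four arcs that leave $\sigma$ at equal angles. One of them enters $\RE s>\gamma$, and $g$ is negative on it near $\sigma$. This contradicts the definition of $\gamma$. Hence $\sigma$ is simple and $d\sigma/dq=-2q/g'(\sigma)\ne0$. The real part of this derivative vanishes by maximality.

Differentiating $\kappa(\sigma(q))=\pm jq$ gives $\kappa'(\sigma)=\pm1/v$. The sign is positive because $\RE\kappa>0$ to the right of $\sigma$.
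\done

\head{Definition 2}
{\it The number $v$ in Lemma 1 is a dominant group speed, and $\mathcal{V}$ is the set of these speeds. For $a\ge a_0$, the bandwidth $W_a$ is the Lebesgue measure of
\[
U_a=\{q>0\mid\Gamma(q)>a\}.
\]
When $A$ and $\tilde A$ are Hurwitz, we write $W=W_0$.}

\medskip
The set $U_a$ is open and semialgebraic, so it is a finite union of open intervals. It is bounded if $a>\beta$. On an interval of length $L$ with Neumann boundary conditions, the number of modes with positive growth rate is $WL/\pi+O(1)$. Thus a small $W$ means that the instability is selective.

\head{Definition 3}
{\it The local growth rate $\gamma_{\rm loc}$ is the infimum of all $a$ such that
\[
\max_{|\xi|\le R}|S(t)\varphi(\xi)|=O(e^{at})\qquad(t\to\infty)
\]
for every $R$ and every continuous $\varphi$ of compact support. The system is absolutely unstable if $\gamma_{\rm loc}>0$, and convectively unstable if $\gamma_{\rm loc}\le0<\gamma$.}

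\section{Characterization of Local Growth by the End Points of the Root Locus}
In this section we show that an observer at a fixed position does not see the dominant poles. The following lemma allows the inverse Laplace contour to cross the root locus. It is proved in Appendix \ref{app-contour}.

\head{Lemma 2}
{\it {\rm (a)} Let $\varphi$ be continuous with compact support. There is a function ${\bm r}(s,\xi)$, holomorphic in $\RE s>a_0$ for each $\xi$, such that
\begin{align}
|{\bm r}(s,\xi)|&\le Ce^{|\kappa(s)||\xi|},\label{r1}\\
|{\bm r}(s,\xi)|&\le Ce^{-\RE\kappa(s)|\xi|}\quad\text{if }|\arg\kappa(s)|\le3\pi/4,\label{r2}
\end{align}
with $C$ locally uniform in $s$. There is also $M_0$ with the following property. If $a>a_0$, $M\ge\max\{M_0,|a|\}$, and $\mathcal{C}$ is a path in $\RE s>a_0$ from $a-jM$ to $a+jM$, then
\begin{align}
S(t)\varphi(\xi)=\frac1{2\pi j}\int_{\mathcal{C}}e^{st}{\bm r}(s,\xi)\,ds+O(e^{at})
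\label{contour}
\end{align}
uniformly in $\xi\in\mathbb{R}^m$ and $t\ge1$.

\smallskip\noindent
{\rm (b)} For each $a>\gamma$ there are $\nu,C>0$ such that $S(t)$ has operator norm at most $Ce^{at}$ for all $t\ge0$, both in the supremum norm and in each of the norms
\[
\|{\bm u}\|_{\xi_0}=\sup_\xi e^{-\nu|\xi-\xi_0|}|{\bm u}(\xi)|,\qquad\xi_0\in\mathbb{R}^m.
\]}

\head{Theorem 1}
{\it Consider the linearization of (\ref{nonlinear}). For each $a>\max\{\alpha,\beta\}$ there is $K>0$ such that every continuous $\varphi$ of compact support satisfies
\begin{align}
|S(t)\varphi(\xi)|\le C_\varphi\, e^{at+K|\xi|}\qquad(\xi\in\mathbb{R}^m,\ t\ge0).
\label{local}
\end{align}
Moreover, $\beta\le\gamma_{\rm loc}\le\max\{\alpha,\beta\}$. In particular, a Type-I Turing unstable system has $\gamma_{\rm loc}<\gamma$, and it is absolutely unstable if and only if $\beta>0$.}

\head{Proof}
Take $\mathcal{C}$ in (\ref{contour}) to be the vertical segment, and let $K=\max_{\mathcal{C}}|\kappa|$. Then (\ref{r1}) gives (\ref{local}) for $t\ge1$, and $S(t)$ is bounded for $t\le1$. Hence $\gamma_{\rm loc}\le a_0$.

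Now let $a>\gamma_{\rm loc}$. The uniform boundedness principle gives $|S(t)\varphi(0)|\le Ce^{at}\|\varphi\|$ for all $\varphi$ supported in the unit ball. Take
\[
\varphi(\xi)=\chi(\xi)e^{jN\xi_1}({\bm w},0),\qquad{\bm w}\in\mathbb{C}^{n-1},
\]
where $\chi$ is a smooth cutoff with $\chi(0)=1$. For fixed $t$, the matrices $e^{t(A-q^2D)}$ are bounded uniformly in $q$, since $D$ is positive semidefinite. The last component of $e^{t(A-q^2D)}({\bm w},0)$ is then $O(q^{-2})$ on bounded time intervals, so this vector tends to $(e^{t\tilde A}{\bm w},0)$ as $q\to\infty$. Dominated convergence in the Fourier integral gives $S(t)\varphi(0)\to(e^{t\tilde A}{\bm w},0)$ as $N\to\infty$. Thus $|e^{t\tilde A}{\bm w}|\le Ce^{at}|{\bm w}|$, and $a\ge\beta$. The last assertions follow from Definition 1.
\done

If $A$ and $\tilde A$ are Hurwitz, we may take $a<0$. The perturbation then decays exponentially throughout the expanding ball $|\xi|\le|a|t/(2K)$, however large $\gamma$ is. If $\alpha<0<\beta$, the local growth rate is exactly $\beta$. This is the rate of the infinitely short wavelengths that \cite{MHH} regards as implausible.

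\head{Remark 1}
On a long interval, Type-I growth at the source requires reflection from the boundary. Let $\varphi$ be supported in $[0,R]$ and extend it evenly. The Neumann solution on $[0,L]$, $L>R$, is $\sum_{i\in\mathbb{Z}}S(t)\varphi(\xi+2iL)$. Apply (\ref{local}) to the term $i=0$, and Lemma 2(b) with rate $2\gamma$ to the others. On $[0,R]$ the solution is at most $C(e^{at}+e^{2\gamma t-2\nu L})$, with $C$ independent of $L$. For Hurwitz $\tilde A$, the decay therefore lasts for a time proportional to $L$.
\done

\section{Lower Bound on the Group Speed}
We now determine how slowly the dominant modes can travel. We prove the bound, show that it is sharp, and then apply it to the nonlinear system.

\subsection{A bound independent of the number of species}
For a domain $\Omega\subset\mathbb{C}$ that omits at least two points, let $\rho_\Omega$ be the density of its hyperbolic metric. We normalize it by $\rho_{\mathbb{C}_+}(w)=1/\RE w$, so that $\nabla^2\log\rho_\Omega=\rho_\Omega^2$. The Schwarz--Pick lemma \cite{BM} states that a holomorphic map $Q:\Omega_1\to\Omega_2$ satisfies
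\[
\rho_{\Omega_2}(Q(s))\,|Q'(s)|\le\rho_{\Omega_1}(s).
\]
Equality holds everywhere if $Q$ is a covering map, and nowhere otherwise.

\smallskip
For a nonempty bounded open set $E\subset\mathbb{R}$, let $\Omega(E)=(\mathbb{C}\setminus\mathbb{R})\cup E$. The next lemma is proved in Appendix \ref{app-slit}.

\head{Lemma 3}
{\it Let $U\subset(0,\infty)$ be a finite union of open intervals of total length $\ell\in(0,\infty)$, and let $E=U\cup(-U)$. Then $\rho_{\Omega(E)}(q)\ge C_*/\ell$ for every $q\in E$.}

\head{Theorem 2}
{\it Consider (\ref{nonlinear}) with any $n$. Let $a\ge\max\{\alpha,\beta\}$ and $W_a<\infty$. Every simple pole $\sigma$ of $\Sigma(q)$ with $\RE\sigma>a$ satisfies
\begin{align}
\left|\frac{d\sigma}{dq}\right|>C_*\frac{\RE\sigma-a}{W_a}.
\label{speed}
\end{align}
In particular, if the system is Type-I Turing unstable and $\tilde A$ is Hurwitz, then $v>C_*\gamma/W$ for every $v\in\mathcal{V}$.}

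\head{Proof}
Put $Q=j\kappa$ on $\RE s>a$, so that $Q^2=-g$. The function $Q$ does not vanish. If $Q(s)$ is real, then $s$ is a pole of $\Sigma(|Q(s)|)$ by (\ref{locus}), and so $|Q(s)|\in U_a$. Hence $Q$ maps the half-plane into $\Omega(E)$, where $E=U_a\cup(-U_a)$.

This domain is not simply connected, since $E$ has points on both sides of the omitted point $0$. A covering of it by a half-plane therefore has infinitely many sheets. But $Q$ takes each value finitely often, because $g$ is rational and nonconstant. So the Schwarz--Pick inequality is strict, and Lemma 3 gives
\[
\frac{C_*}{W_a}|Q'(\sigma)|\le\rho_{\Omega(E)}(Q(\sigma))\,|Q'(\sigma)|<\frac1{\RE\sigma-a}.
\]
Since $Q(\sigma(q))=\pm q$, we have $|Q'(\sigma)|=|d\sigma/dq|^{-1}$. This proves (\ref{speed}). The last assertion is the case $a=0$, by Lemma 1.
\done

A dominant wave packet thus moves more than $C_*/W$ each time it grows by a factor $e$. If $\tilde A$ is not Hurwitz, (\ref{speed}) still applies to the dominant poles with any $a\in(\beta,\gamma)$.

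\head{Remark 2}
Both Theorems 1 and 2 depend on there being only one diffuser. Consider the classical system
\[
A=\begin{bmatrix}1&-2\\2&-3\end{bmatrix},\qquad D=\mathrm{diag}(1,10).
\]
Here $\det(A-q^2D)=(5q^2-1)(2q^2-1)$ and the trace is negative. There is one unstable pole for $1/5<q^2<1/2$. It is real, so $d\sigma/dq=0$ at its maximum. The $(1,1)$ entry of its spectral projection is positive. Hence a nonzero perturbation $(\psi,0)$ with compact support and $\hat\psi\ge0$ grows at $\xi=0$ with exponential rate $\gamma$.

Now replace $A$ by $A\otimes I_2+I_2\otimes J$ and $D$ by $D\otimes I_2$, where $J$ is rotation by a right angle. All poles shift by $\pm j$. The dominant modes then oscillate but still have zero group speed. So our bounds do not follow from the oscillation property in \cite{MHH}.
\done

\subsection{Sharpness}
The constant cannot be improved, even if the non-diffusers form a simple cascade.

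\head{Theorem 3}
{\it For every $\eta>0$ there are an integer $n$ and a Type-I Turing unstable system (\ref{nonlinear}) with $n$ species, in which $\tilde A$ is a single Jordan block with eigenvalue $-1$, such that
\[
v<(C_*+\eta)\,\gamma/W\qquad\text{for every }v\in\mathcal{V}.
\]}

The proof is in Appendix \ref{app-sharp}. It approximates the covering map that is extremal in the Schwarz--Pick lemma. The main point is to make the extremal pole dominant, which is possible because the minimizer in (\ref{main}) is smaller than $\pi/2$.

\subsection{Where the pattern first appears}
Let $\varphi$ be real and smooth with compact support. We say that $\varphi$ {\it excites a dominant mode} if $\Pi_\sigma\hat\varphi(k)\ne0$ for some dominant pair $(q,\sigma)$ and some $k\in\mathbb{R}^m$ with $|k|=q$. Here $\Pi_\sigma$ is the spectral projection of $A-q^2D$ for $\sigma$. This excludes only a proper linear subspace of perturbations.

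\head{Theorem 4}
{\it Let (\ref{nonlinear}) be Type-I Turing unstable, and let $\varphi$ be as above and excite a dominant mode. There is $\theta_0>0$ such that the following holds for each $\theta\in(0,\theta_0]$. Let ${\bm x}$ be the solution with initial value $\bar{\bm x}+\varepsilon\varphi$. Let $\tau_\varepsilon$ be the first time at which $\|{\bm x}-\bar{\bm x}\|=\theta$, and put $T_\varepsilon=\gamma^{-1}\log(1/\varepsilon)$.

\smallskip\noindent
{\rm (a)} The time $\tau_\varepsilon$ is finite for small $\varepsilon>0$, and $\tau_\varepsilon/T_\varepsilon\to1$ as $\varepsilon\to0$.

\smallskip\noindent
{\rm (b)} For every $\eta>0$ there is $\delta>0$ such that, for small $\varepsilon$,
\[
|{\bm x}(\xi,t)-\bar{\bm x}|\le\varepsilon^\delta\quad\text{whenever}\quad 0\le t\le\tau_\varepsilon,\quad\dist(|\xi|/T_\varepsilon,\mathcal{V})\ge\eta.
\]
{\rm (c)} If $\tilde A$ is Hurwitz and $\varepsilon$ is small, every point $\xi$ with $|{\bm x}(\xi,\tau_\varepsilon)-\bar{\bm x}|=\theta$ satisfies
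\begin{align}
|\xi|\ge\frac{C_*}{W}\log\frac1\varepsilon.
\label{distance}
\end{align}
No larger constant is valid in (\ref{distance}) for all such systems.}

\medskip
The proof is in Appendix \ref{app-nonlinear}. The right-hand side of (\ref{distance}) involves the kinetics only through $W$. A smaller perturbation, or a more selective circuit, increases this minimum distance. The theorem makes no claim after $\tau_\varepsilon$, when a nonlinear front may return to the source.

\section{Numerical Example of the Extended Gray-Scott Model}
Consider the three-species example of \cite{MHH} with its parameter set A, for which $\mu=10^{-3}$. The values below are rounded and are not used in any proof. The Jacobian is
\[
A\approx10^{-2}\begin{bmatrix}-2.534&-9.501&0\\1.534&2.301&0.62\\0&6.2&-1.62\end{bmatrix}.
\]
This gives $\alpha\approx-4.3\times10^{-3}$ and $\beta\approx-1.2\times10^{-3}$. The unstable band is about $4.6<q<10.4$, with $W\approx5.9$. The dominant wavenumber is about $6.65$, where
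\[
\gamma\approx3.8\times10^{-4},\qquad v\approx7.9\times10^{-4}.
\]
Since $\alpha<\beta$, Theorem 1 gives $\gamma_{\rm loc}=\beta$. On the whole line, the local decay rate is thus about three times the growth rate of the dominant mode.

\smallskip
The packet travels $v/\gamma\approx2.1$ length units per factor $e$ of growth, compared with the lower bound $C_*/W\approx0.30$. The simulation in \cite{MHH} uses an interval of length one. In view of Remark 1, the standing pattern seen there is built up by repeated reflection at the two ends.

\section{Conclusion}
We have shown that no choice of non-diffusing circuit lets the dominant modes of a Type-I instability grow in place. When the non-diffuser dynamics are stable, the instability is convective, and the infimum of $vW/\gamma$ over all such systems is exactly $C_*$. The same constant gives the least distance at which a small localized perturbation that excites a dominant mode first reaches a fixed small amplitude. We have not determined the best constant for a fixed number of species.

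\appendix
\section{Proof of Lemma 2}
\label{app-contour}
For $\RE\kappa>0$, the inverse of $\kappa^2-\nabla^2$ is convolution with
\[
G(\kappa,\xi)=(2\pi)^{-m/2}(\kappa/|\xi|)^{m/2-1}K_{m/2-1}(\kappa|\xi|),
\]
where $K_{m/2-1}$ is the modified Bessel function. For $\xi\ne0$, this is an entire function of $\log\kappa$. The expansions at zero and infinity \cite[Sections 10.30, 10.40]{NIST} give
\begin{align}
|G(\kappa,\xi)|\le C|\kappa|^{m-2}\left(1+|\kappa\xi|^{1-m}\right)e^{-\RE\kappa\,|\xi|}\qquad(|\arg\kappa|\le3\pi/4).
\label{kernel}
\end{align}
By the continuation formula \cite[(10.34.2)]{NIST}, the same bound holds on any bounded range of $\arg\kappa$ if the last factor is replaced by $e^{|\kappa||\xi|}$. The singularity $|\xi|^{1-m}$ is locally integrable.

\smallskip
Write $\varphi=(\tilde\varphi,\varphi_n)$. Suppose $s\notin\mathrm{spec}(\tilde A)$ and $g(s)\notin(-\infty,0]$. Eliminating the non-diffusers gives $(s-\mathcal{L})^{-1}\varphi=(\tilde{\bm r},r_n)$, where
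\begin{align}
\begin{split}
r_n&=\mu^{-1}G(\sqrt{g(s)},\cdot)*\left(\varphi_n+{\bm c}(sI-\tilde A)^{-1}\tilde\varphi\right),\\
\tilde{\bm r}&=(sI-\tilde A)^{-1}(\tilde\varphi+{\bm b}\,r_n),
\end{split}
\label{resolvent}
\end{align}
and the square root is the principal one.

Choose $M_0$ so that the spectra of $A$ and $\tilde A$ lie in $|s|<M_0$, and $|\arg(g(s)/s)|\le\pi/12$ for $|s|\ge M_0$. Then (\ref{resolvent}) is valid on
\[
\Lambda=\{\RE s>\gamma\}\cup\{|s|\ge M_0,\ |\arg s|\le3\pi/4\}.
\]
By (\ref{kernel}), the resolvent is uniformly bounded on the second of these sets.

\head{Part (a)}
We have $S(t)=(2\pi j)^{-1}\int e^{st}(s-\mathcal{L})^{-1}ds$ along the following contour. It consists of the two rays $a\pm jM+e^{\pm3\pi j/4}[0,\infty)$ and a path $\mathcal{C}_0$ between them. The path runs horizontally from $a-jM$ to the line $\RE s=\max\{a,\gamma+1\}$, up that line, and back to $a+jM$. This contour and the region to its right lie in $\Lambda$. The rays contribute $O(e^{at})$ for $t\ge1$.

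Define ${\bm r}(s,\xi)$ for $\RE s>a_0$ by (\ref{resolvent}), with $\kappa(s)$ and its continuous argument in place of $\sqrt{g(s)}$. On $\mathcal{C}_0$ this equals the resolvent, because the two branches agree where $\mathcal{C}_0$ crosses the real axis. Since $\varphi$ has compact support, the kernel bounds show that the convolution converges, is holomorphic in $s$, and satisfies (\ref{r1}) and (\ref{r2}). For each fixed $\xi$, Cauchy's theorem now replaces $\mathcal{C}_0$ by $\mathcal{C}$.

\head{Part (b)}
For $a>\gamma$, use the two rays and the vertical segment between them. On this contour the principal root $\kappa=\sqrt g$ satisfies $|\kappa|\ge c_1$ and $\RE\kappa\ge c_1|\kappa|$ for some $c_1>0$. With $\nu=c_1^2/2$, (\ref{kernel}) gives
\[
\int|G(\kappa,\xi)|e^{\nu|\xi|}\,d\xi\le C|\kappa|^{-2}.
\]
So the resolvent is uniformly bounded on the contour in all the stated norms. This proves the claim for $t\ge1$. For $t\le1$, it follows from the Gaussian heat kernel and Gronwall's inequality.
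\done

\section{Proof of Lemma 3}
\label{app-slit}
We slide the intervals of $E$ together and then compute the metric of the resulting domain.

\head{Step 1: Polarization}
Let $H$ be an open half-plane, and let $*$ denote reflection in $\partial H$. Put
\[
\Omega^H=\big((\Omega\cup\Omega^*)\cap H\big)\cup(\Omega\cap\Omega^*).
\]
Suppose that $\Omega$ and $\Omega^H$ are hyperbolic domains, and set densities equal to $+\infty$ outside their domains. Then
\begin{align}
\rho_{\Omega^H}(z)\le\min\{\rho_\Omega(z),\rho_\Omega(z^*)\}\qquad(z\in\Omega^H\cap\overline H).
\label{polar}
\end{align}
This inequality goes back to \cite{Solynin}. We include a proof for completeness.

Densities converge under exhaustion by subdomains. It thus suffices to prove (\ref{polar}) with $\rho_{\Omega'}$ on the right, where $\Omega'$ is a smoothly bounded, relatively compact subdomain of $\Omega$. Let $u=\log\rho_{\Omega'}$ and $p=\log\rho_{\Omega^H}$. Let $u_-(z)\le u_+(z)$ be the two numbers $u(z)$ and $u(z^*)$ in increasing order. Define
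\begin{align*}
F_1(z)&=p(z)-u_-(z)&&\text{on }(\Omega'\cup\Omega'^*)\cap\overline H,\\
F_2(z)&=p(z)+p(z^*)-u(z)-u(z^*)&&\text{on }\Omega'\cap\Omega'^*.
\end{align*}
The function $p$ is bounded on these sets, and $u\to+\infty$ at $\partial\Omega'$. Suppose that $M=\max\{\sup F_1,\sup F_2\}>0$. Then $M$ is attained, and there are two cases.

\smallskip\noindent
{\bf Case 1: $F_1(z)=M$.} The point $z$ is not on $\partial H$, since there $F_2=2F_1$. So one of $p(\cdot)-u(\cdot)$ and $p(\cdot)-u(\cdot^*)$ has a local maximum $M$ at $z$. Its Laplacian there is $e^{2p}-e^{2u_-}>0$, a contradiction.

\smallskip\noindent
{\bf Case 2: $F_2(z)=M$.} By symmetry we may take $z\in\overline H$. Then $p(z^*)-u_+(z)=M-F_1(z)\ge0$. Convexity of the exponential gives
\begin{align*}
\nabla^2F_2(z)&=e^{2p(z)}+e^{2p(z^*)}-e^{2u_-}-e^{2u_+}\\
&\ge2e^{2u_-}F_1+2e^{2u_+}(M-F_1)\ge2e^{2u_-}M>0,
\end{align*}
which is again impossible at a maximum.

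\smallskip
Hence $F_1\le0$, and (\ref{polar}) follows.

\head{Step 2: Sliding the intervals}
For a finite union $E$ of bounded open intervals, let $I(E)=\inf_E\rho_{\Omega(E)}$. Let $(e_1,e_2)$ be its leftmost component, and let the next component begin at $e_3\ge e_2$. Take $H=\{\RE z>(e_1+e_3)/2\}$. Then $\Omega(E)^H=\Omega(E')$, where $E'$ is obtained by replacing $(e_1,e_2)$ with its translate $(e_1+e_3-e_2,e_3)$.

For each $q\in E$, either $q$ or $q^*$ lies in $E'\cap\overline H$. Hence $I(E')\le I(E)$ by (\ref{polar}). Adding the point $e_3$ to $E'$ enlarges the domain, so it does not increase $I$ either.

Repeating these two operations merges $-U$ into one interval of length $\ell$. Their mirror images merge $U$ into one interval of length $\ell$. We then slide the left interval up to the right one, but do not add their common end point. Up to a translation, the result is $E_0=(-\ell,0)\cup(0,\ell)$. Thus $I(E)\ge I(E_0)$.

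\head{Step 3: The extremal domain}
The map $w\mapsto e^w$ covers $\{|z|>1\}$ from $\mathbb{C}_+$, and $z\mapsto(z-1/z)/2$ maps that set conformally onto $\mathbb{C}\setminus j[-1,1]$. Therefore $w\mapsto j\ell/\sinh w$ is a covering of $\Omega(E_0)$ by $\mathbb{C}_+$. At $w=r\pm j\pi/2$, its value is $\pm\ell/\cosh r$ and its derivative has modulus $\ell\sinh r/\cosh^2r$. So
\[
\rho_{\Omega(E_0)}\left(\pm\frac{\ell}{\cosh r}\right)=\frac{\cosh^2r}{\ell\,r\sinh r}\qquad(r>0).
\]
These points exhaust $E_0$, and hence $I(E_0)=C_*/\ell$.
\done

\section{Proof of Theorem 3}
\label{app-sharp}
The logarithmic derivative of $r\sinh r/\cosh^2r$ is $1/r+\coth r-2\tanh r$. It is strictly decreasing, positive at $1.4$ and negative at $1.5$. So the minimizer $r_*$ in (\ref{main}) lies in $(1.4,1.5)$, and $b_*=\pi/2-r_*$ lies in $(0,0.2)$.

Let $Z=(-\infty,-1]\cup\{0\}$. For $\RE w>0$ we have
\begin{align}
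\frac1{\sinh^2w}\notin Z,\qquad\frac1{\sinh^2w}\in(-\infty,0]\iff\IM w\in\frac\pi2+\pi\mathbb{Z}.
\label{sinh}
\end{align}
The first fact follows from Step 3 of Appendix \ref{app-slit}. The second follows from $\RE\sinh w=\sinh(\RE w)\cos(\IM w)$.

\head{Step 1: A transcendental model}
We use the biquadratic
\[
P(s)=\frac{2s^2+s+1}{s^2+s+2},
\]
a minimum function in the sense of classical network synthesis. It satisfies $P(j)=j$ and $P(\infty)=2$. On the imaginary axis,
\[
\RE P(j\omega)=\frac{2(1-\omega^2)^2}{\omega^4-3\omega^2+4}\ge0,\qquad
9-|P(j\omega)|^2=\frac{5\omega^4-24\omega^2+35}{\omega^4-3\omega^2+4}>0.
\]
Its poles are stable, so $\RE P\ge0$ and $|P|\le3$ on $X=\mathbb{C}_{0+}\cup\{\infty\}$.

For a large integer $N$, define
\[
w_N(s)=b_*P(s/N)+\frac{2r_*}{s+1/N-jN}+\frac{2r_*}{s+1/N+jN},\qquad F_N=\frac1{\sinh^2w_N}.
\]
Then $\RE w_N>0$ on $X$. So $F_N$ is holomorphic near $X$ and real on the real axis. Let $X_N$ be the compact set obtained from $X$ by removing the discs $|s\pm jN|<20$. On $X_N$ we have $|w_N|\le3b_*+r_*/5<1$. By (\ref{sinh}), $F_N$ has the following two properties.

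\smallskip\noindent
(P1) It takes no value in $Z$ on $X$.\\
(P2) It takes no value in $(-\infty,0]$ on $X_N$.

\head{Step 2: Realization by a reaction-diffusion system}
Expand $F_N$ in powers of $(s-1)/(s+1)$. The series has real coefficients and converges uniformly on $X$. By compactness, some partial sum $R_N$ satisfies (P1), (P2) and $|R_N-F_N|\le1/N$ on $X$. In particular $R_N(\infty)>0$.

Choose $M\ge2N$ such that $\RE R_N>0$ on $X\cap\{|s|\ge M\}$, and put
\[
g_N(s)=(1+\tau s)R_N(s),\qquad\tau>0.
\]
For $s\in\mathbb{C}_{0+}$ with $|s|\ge M$, both factors have positive real part, so $g_N(s)\notin(-\infty,0]$. On the remaining compact set, $g_N\to R_N$ uniformly as $\tau\to0$. Fix $\tau$ so small that $g_N$ satisfies (P1) and (P2) at all finite points, and $|g_N-F_N|\le2/N$ on $X\cap\{|s|\le2N\}$.

The only possible finite pole of $g_N$ is $-1$, and $g_N(s)/s$ has a positive limit $1/\mu$ at infinity. Its partial fraction expansion therefore has the form
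\[
\mu g_N(s)=s-a_{nn}-\sum_{i=1}^{n-1}\frac{c_i}{(s+1)^i}
\]
with real coefficients. Let $\tilde A$ have $-1$ on the diagonal and $1$ on the subdiagonal. Let ${\bm b}=(1,0,\dots,0)^T$, ${\bm c}=(c_1,\dots,c_{n-1})$ and $f({\bm x})=A({\bm x}-\bar{\bm x})$. Then (\ref{g}) equals $g_N$, and $d(s)=\mu(s+1)^{n-1}g_N(s)$. By (P1), $A$ is Hurwitz and all unstable wavenumbers lie in $(0,1)$. Thus $W\le1$.

\head{Step 3: The dominant poles}
Locally uniformly in $z\in\mathbb{C}_+$, as $N\to\infty$,
\begin{align}
g_N(jN+z)\to F(z):=\frac1{\sinh^2w(z)},\qquad w(z)=jb_*+\frac{2r_*}{z}.
\label{limit}
\end{align}
The injective map $w$ sends $\RE z\ge1$ into the closed disc with center $r_*+jb_*$ and radius $r_*$. On this disc,
\[
-\pi/2<b_*-r_*\le\IM w\le\pi/2.
\]
The upper value occurs only at $w=r_*+j\pi/2$, the image of $z_*=1-j$. By (\ref{sinh}), $z_*$ is the only point with $\RE z\ge1$ at which $F\in(-\infty,0]$. There
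\[
F(z_*)=-\frac1{\cosh^2r_*},\qquad|F'(z_*)|=\frac{2r_*\sinh r_*}{\cosh^3r_*}.
\]

By Hurwitz's theorem, the equation $g_N(jN+z)=F(z_*)$ has solutions tending to $z_*$. The dominant growth rates therefore satisfy $\liminf\gamma_N\ge1$. In particular, the system is Type-I Turing unstable for large $N$.

Let $(q_N,\sigma_N)$ be any dominant pair. By (P2), after conjugating if necessary, $\sigma_N=jN+z_N$ with $|z_N|<20$. Every limit point $z$ of $z_N$ has $\RE z\ge1$ and $F(z)\le0$. Hence $z_N\to z_*$ and $\gamma_N\to1$. Derivatives also converge in (\ref{limit}), so the group speeds satisfy
\[
v_N=\frac{2q_N}{|g_N'(\sigma_N)|}\to\frac{2/\cosh r_*}{|F'(z_*)|}=\frac{\cosh^2r_*}{r_*\sinh r_*}=C_*.
\]
The dominant pairs were arbitrary and $W\le1$, so the theorem follows for large $N$.
\done

\section{Proof of Theorem 4}
\label{app-nonlinear}
The first two steps describe the linear wave packets. The last two transfer this description to (\ref{nonlinear}).

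\head{Step 1: Position of the linear packets}
We claim that for every $\eta>0$ there is $\gamma'\in(0,\gamma)$ such that
\begin{align}
|S(t)\varphi(\xi)|\le Ce^{\gamma't}\quad\text{if }t\ge1\text{ and }\dist(|\xi|/t,\mathcal{V})\ge\eta.
\label{packet}
\end{align}
On the line $\RE s=\gamma$ we have $|\arg\kappa|\le\pi/2$, and $\RE\kappa$ vanishes exactly at the dominant poles. Fix $M\ge\max\{M_0,\gamma\}$ larger than the moduli of these poles, and fix $c\ge0$ with $c\notin\mathcal{V}$.

Choose a smooth real function $\chi$ on $[-M,M]$ with $\chi(\pm M)=-1$ and $\chi(\IM\sigma)=\mathrm{sign}(c-v)$ for each dominant pole $\sigma$ with speed $v$. If $c=0$, take $\chi\equiv-1$. On the path $s=\gamma+\delta\chi(\omega)+j\omega$, $|\omega|\le M$, we have
\[
\RE s-c\RE\kappa(s)=\gamma-c\RE\kappa(\gamma+j\omega)+\delta\chi(\omega)\big(1-c\RE\kappa'(\gamma+j\omega)\big)+O(\delta^2).
\]
The term $-c\RE\kappa(\gamma+j\omega)$ is nonpositive. Wherever it vanishes, the coefficient of $\delta$ is negative, since $\kappa'(\sigma)=1/v$. By compactness, the maximum of the left-hand side is less than $\gamma$ for small $\delta>0$. For such $\delta$, the path also lies in $\RE s>a_0$ and has $|\arg\kappa|\le3\pi/4$.

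Now (\ref{contour}) with $a=\gamma-\delta$, together with (\ref{r2}), gives a bound $Ce^{\gamma't}$ with $\gamma'<\gamma$ whenever $|\xi|/t$ is close to $c$. If $c>\max\mathcal{V}$, the same compactness argument shows that $\RE\kappa>0$ on the path for small $\delta$. The bound then holds for all $|\xi|/t\ge c$. A finite covering of the remaining values of $|\xi|/t$ proves (\ref{packet}).

\head{Step 2: Size of the linear packets}
Let
\[
Y(t)=\|S(t)\varphi\|,\qquad\bar Y(t)=\max_{0\le\tau\le t}e^{3\gamma(t-\tau)/4}\,Y(\tau).
\]
We claim that, for some $C_1\ge1$ and all large $t$,
\begin{align}
Y(t)=e^{(\gamma+o(1))t},\qquad Y(t)\le\bar Y(t)\le C_1Y(t).
\label{size}
\end{align}
By Lemma 1, each dominant pole continues to a smooth simple branch $\sigma(q)$ with projection $\Pi_\sigma(q)$. Given $\zeta\in(0,\gamma/4]$, take a smooth cutoff $\chi(q)$ equal to one near the dominant wavenumbers. Choose its support in $(0,\infty)$ so small that these branches have $\RE\sigma(q)\ge\gamma-\zeta/2$ there. Let $B(t)$ be the Fourier multiplier with symbol
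\[
\chi(|k|)\sum_\sigma e^{-\sigma(|k|)t}\,\Pi_\sigma(|k|),
\]
where the sum runs over the branches from the nearby dominant wavenumber. The symbol is smooth with fixed compact support, and each derivative costs at most a factor $C(1+t)$. The $L^1$ norm of its kernel, and hence the operator norm of $B(t)$, is therefore at most $Ce^{-(\gamma-\zeta)t}$. Also,
\[
B(t-\tau)S(t)\varphi=S(\tau)B(0)\varphi\qquad(0\le\tau\le t).
\]

Since $\varphi$ excites a dominant mode, $B(0)\varphi\ne0$. Taking $\tau=0$ gives $Y(t)\ge C^{-1}e^{(\gamma-\zeta)t}$. As $\zeta$ is arbitrary, Lemma 2(b) yields the first part of (\ref{size}).

Now fix $\zeta=\gamma/4$. The eigenvalues that contribute to the symbol of $S(\tau)(I-B(0))$ have real parts bounded above by a constant less than $\gamma$. By Schur triangularization, this symbol is bounded by $C(1+|k|^2)^ne^{\gamma''\tau}$ for some $\gamma''\in(3\gamma/4,\gamma)$. Since $\hat\varphi$ decays rapidly,
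\[
Y(\tau)\le Ce^{-3\gamma(t-\tau)/4}\,Y(t)+Ce^{\gamma''\tau}\qquad(0\le\tau\le t).
\]
For large $t$ we have $Y(t)\ge e^{\gamma''t}$, so the last term is bounded by a multiple of the first. This completes (\ref{size}).

\head{Step 3: The exit time}
The deviation ${\bm u}={\bm x}-\bar{\bm x}$ satisfies
\[
{\bm u}(t)=\varepsilon S(t)\varphi+\int_0^tS(t-\tau)\mathcal{N}({\bm u}(\tau))\,d\tau,
\]
where $|\mathcal{N}({\bm u})|\le C|{\bm u}|^2$ for $|{\bm u}|\le1$. The solution exists as long as it stays bounded.

Suppose $\|{\bm u}\|\le2\varepsilon\bar Y\le1$ on $[0,t]$. By definition, $\bar Y(\tau)\le e^{-3\gamma(t-\tau)/4}\bar Y(t)$ for $\tau\le t$. Lemma 2(b) with $a=5\gamma/4$ then gives
\begin{align}
\|{\bm u}(t)-\varepsilon S(t)\varphi\|\le C\big(\varepsilon\bar Y(t)\big)^2\int_0^te^{-\gamma(t-\tau)/4}d\tau\le C_2\big(\varepsilon\bar Y(t)\big)^2.
\label{error}
\end{align}
Let $\theta_1=\min\{1/4,1/(2C_1C_2)\}$, and define $t_\varepsilon$ by $\varepsilon\bar Y(t_\varepsilon)=\theta_1$. For $t\le t_\varepsilon$, (\ref{error}) improves the assumed bound to $\|{\bm u}\|\le\frac32\varepsilon\bar Y$. By continuity, this bound and (\ref{error}) hold throughout $[0,t_\varepsilon]$.

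For small $\varepsilon$, (\ref{size}) and (\ref{error}) give $\|{\bm u}(t_\varepsilon)\|\ge\theta_1/(2C_1)$. Choose $\theta_0\le\theta_1/(2C_1)$. Then $\tau_\varepsilon\le t_\varepsilon$, and so
\[
\theta/2\le\varepsilon\bar Y(\tau_\varepsilon)\le\theta_1.
\]
Together with (\ref{size}), this proves (a).

\head{Step 4: The exit position}
Use the weighted norms of Lemma 2(b) with $a=5\gamma/4$. Up to time $\tau_\varepsilon$ we have $|\mathcal{N}({\bm u})|\le C\theta_0|{\bm u}|$. After decreasing $\theta_0$, Gronwall's inequality gives
\begin{align}
\|{\bm u}(t)\|_{\xi_0}\le Ce^{3\gamma(t-t_0)/2}\|{\bm u}(t_0)\|_{\xi_0}\qquad(t_0\le t\le\tau_\varepsilon),
\label{weighted}
\end{align}
uniformly in $\xi_0$.

Given $\eta$, take $\gamma'$ from (\ref{packet}) with $\eta/4$ in place of $\eta$. Choose $\delta>0$ such that
\[
6\delta\le\min\left\{1-\frac{\gamma'}\gamma,\ \frac{\nu\eta}{2\gamma}\right\},\qquad3\delta\max\mathcal{V}\le\frac\eta4.
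\]
Put $t_0=(1-3\delta)T_\varepsilon$, so that $\varepsilon\bar Y(t_0)=\varepsilon^{3\delta+o(1)}$. For $t\le t_0$, the bound in (b) then holds at every position.

Let $\dist(|\xi_0|/T_\varepsilon,\mathcal{V})\ge\eta$. If $|\xi-\xi_0|\le\eta T_\varepsilon/2$, then $\dist(|\xi|/t_0,\mathcal{V})\ge\eta/4$. So (\ref{packet}) and (\ref{error}) give
\[
|{\bm u}(\xi,t_0)|\le C\varepsilon^{1-\gamma'/\gamma}+\varepsilon^{6\delta+o(1)}\le\varepsilon^{6\delta+o(1)}.
\]
At all other $\xi$, the weight is at most $\varepsilon^{\nu\eta/(2\gamma)}\le\varepsilon^{6\delta}$. Hence $\|{\bm u}(t_0)\|_{\xi_0}\le\varepsilon^{6\delta+o(1)}$. By (a), $\tau_\varepsilon-t_0=(3\delta+o(1))T_\varepsilon$. Thus (\ref{weighted}) yields
\[
|{\bm u}(\xi_0,t)|\le\varepsilon^{6\delta-9\delta/2+o(1)}\le\varepsilon^\delta\qquad(t_0\le t\le\tau_\varepsilon)
\]
for small $\varepsilon$, uniformly in $\xi_0$. This proves (b).

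\smallskip
Finally, (b) shows that every point $\xi$ at which the amplitude $\theta$ is first reached satisfies
\[
\frac{\min\mathcal{V}}\gamma-o(1)\le\frac{|\xi|}{\log(1/\varepsilon)}\le\frac{\max\mathcal{V}}\gamma+o(1).
\]
The left inequality and the strict bound of Theorem 2 give (\ref{distance}). The right inequality, applied to the systems of Theorem 3, shows that $C_*$ cannot be increased.
\done

\end{document}
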